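\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Reach}{\mathcal{R}}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\inter}{\operatorname{int}}

\begin{document}

\title{Trapping Regions and Global Convergence of\\ Residual Methods on Riemannian Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A residual method seeks a zero of a tangent vector field by moving, through a retraction, along a positive or negative multiple of the field. We study which problems such a method can solve when its step sizes are free. On the sphere $S^{n-1}$, the oblique manifold and the Stiefel manifold $St(n,p)$ (with $n\ge3$, and $n\ge 2p$ in the last case), the answer depends on the retraction. With the normalization, QR or polar retraction, there is a nonempty $C^1$-open set of fields, each having a nondegenerate zero, for which \emph{every} choice of real step sizes keeps the residual bounded away from zero. This happens for all starting points outside a set of prescribed small volume. With the Cayley retraction or the exponential map, and a generic smooth field that has a zero, occasional random step sizes suffice to reach every tolerance from every starting point with probability one. No complexity bound is claimed. If the step sizes are bounded, failure on an open set of fields occurs for every retraction on every compact connected manifold of dimension at least three. For generic fields with a zero, every starting point from which no step sizes succeed is cut off from the zeros by an invariant hypersurface, and one secant direction removes this obstruction. Finally, for the eigenvalue problem of a Gaussian nonsymmetric matrix, with probability tending to one, no residual method along great circles converges from almost any starting vector.
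\end{abstract}

\section{Introduction}\label{sec:1}

This work concerns the nonlinear equation
\begin{equation}\label{problem}
F(X)=0_X,
\end{equation}
where $F$ is a continuously differentiable tangent vector field on a compact connected Riemannian manifold $\M$ without boundary, of dimension $m\ge2$. Eigenvalue problems and the stationarity conditions of Riemannian optimization have this form \cite{AMS,EAS}. A \emph{residual method} for \eqref{problem} is any iteration
\begin{equation}\label{iter}
X_{k+1}=R_{X_k}[t_kF(X_k)],\qquad t_k\in\R,
\end{equation}
where $R$ is a retraction. Such a method needs no Jacobian and very little storage.

When $F$ is a gradient, \eqref{iter} contains the gradient method, whose standard guarantees depend on the retraction only through constants \cite{BAC}. In Euclidean space, step sizes alone even give the optimal complexity for functions with Lipschitz gradient and Hessian \cite{HJ}. Much less is known when $F$ is not a gradient.

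In the Euclidean case, the best known residual methods are SANE \cite{LR} and DF-SANE \cite{LMR}, which combine spectral step sizes of either sign with a nonmonotone line search. Their step sizes are studied further in \cite{MMPS}, and a secant acceleration is given in \cite{BM}. On manifolds, Yao, Zhao, Bai and Jin \cite{YZBJ} proposed a derivative-free conjugate gradient method, and Oviedo and Lara \cite{OL} introduced RSANE, a Riemannian version of SANE. Without an assumption such as strong monotonicity, the global convergence theorems for these methods contain an alternative: either the residual becomes small, or the method meets a \emph{breakdown}, where $F$ is nearly orthogonal to the gradient of $\|F\|^2$. On a compact manifold no field is strongly monotone, because its divergence has integral zero.

It is therefore natural to ask whether a better rule for the numbers $t_k$ could remove the second alternative. It is folklore that no rule works for the planar rotation $F(x)=(x_2,-x_1)$. That example is fragile, since adding a small multiple of $x$ makes it solvable. The question is whether failure is confined to such exceptional fields.

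We answer this question for the three manifolds used in \cite{OL}, under the restrictions $n\ge3$ and, for $St(n,p)$, $n\ge2p$ (Theorem \ref{thm:main}). For all the retractions used there, the answer is no. There is an open set of fields with zeros for which every sequence \eqref{iter} fails from most starting points, whatever the signs and sizes of the steps. For the Cayley retraction and the exponential map, the answer is yes. If a generic smooth field has a zero, then RSANE with occasional random step sizes satisfies $\liminf\|F(X_k)\|=0$ almost surely, from every starting point. Thus the retraction can decide whether an equation is solvable at all.

On general compact manifolds, with any retraction, we prove three further results. With bounded step sizes, failure on an open set of fields always occurs in dimension at least three (Theorem \ref{thm:all}). For generic fields with a zero, only an invariant hypersurface can make a starting point unsolvable (Theorem \ref{thm:structure}). For generic fields, the obstruction disappears when the secant vector that RSANE already computes is admitted as a second direction (Theorem \ref{thm:secant}). We also show that failure is typical for the Gaussian nonsymmetric eigenvalue problem in high dimension (Theorem \ref{thm:eig}). The positive results concern what can be reached, and not how fast.

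Several of our tools come from geometric control. The enlargement of a family of admissible vector fields is classical \cite{Jur}, as is its use in discrete time \cite{JS}. Lobry \cite{Lob} proved that generic pairs of vector fields generate all directions. His theorem does not apply here, because our second field is determined by the first. The second-order motion produced by steps of opposite signs was used for min--max problems by Shugart and Altschuler \cite{SA}.

Section \ref{sec:2} collects the geometric background. Section \ref{sec:3} introduces trapping regions and the randomized method. Section \ref{sec:4} contains the analysis on general manifolds, and Section \ref{sec:5} treats the matrix manifolds and the eigenvalue problem. Section \ref{sec:6} lists what remains open.

\section{Preliminaries on Riemannian Geometry and Flows}\label{sec:2}

Let $\mathfrak X^r$ be the space of $C^r$ tangent vector fields on $\M$ with the $C^r$ topology. A property holds for a \emph{generic} field if it holds on a countable intersection of open dense subsets of $\mathfrak X^\infty$. Such a set is dense by Baire's theorem. We write $Z(F)$ for the zero set of $F$ and $\psi_t$ for its flow. Volume is normalized so that $\M$ has volume one.

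\begin{definition}[\cite{AMS}]
A \emph{retraction} is a smooth map $R:T\M\to\M$ such that $t\mapsto R_X[tV]$ has position $X$ and velocity $V$ at $t=0$. It is of \emph{second order} if these curves have zero covariant acceleration at $t=0$. A \emph{vector transport} is a smooth family of linear maps $\mathcal T_V:T_X\M\to T_{R_X[V]}\M$ with $\mathcal T_{0_X}=\mathrm{id}$.
\end{definition}

The curves $R_X[tF(X)]$ and $\psi_t(X)$ have the same position and velocity at $t=0$. Hence the difference of their accelerations does not depend on the chart.

\begin{definition}
This difference is the \emph{defect field} $D_F$. In a chart where $R_x[tv]=x+tv+\frac{t^2}2b_x(v,v)+O(t^3)$, it is
\begin{equation}\label{defect}
D_F(x)=b_x(F(x),F(x))-F'(x)F(x).
\end{equation}
For a second-order retraction, $D_F=-\nabla_FF$.
\end{definition}

We use three classical results.

\medskip\noindent\textbf{Nagumo's theorem} \cite{Bre}. Let $Y$ be a locally Lipschitz field on an open set $O\subset\R^m$, and let $K$ be closed in $O$. If $\operatorname{dist}(x+sY(x),K)=o(s)$ as $s\downarrow0$ for each $x\in K$, then the forward integral curves of $Y$ that start in $K$ stay in $K$.

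\medskip\noindent\textbf{Persistence theorem} \cite{Fen,HPS}. Let $\Sigma$ be a compact smooth hypersurface, invariant under the flow of a smooth field $F_1$. Suppose that, for some metric and some $a>0$, the differential of the time-$t$ map is isometric on $T\Sigma$, preserves the normal bundle, and expands it by at least $e^{at}$ for $t\ge0$. Then every $F$ close enough to $F_1$ in $\mathfrak X^1$ has a compact invariant $C^1$ hypersurface $\Sigma_F$, and $\Sigma_F\to\Sigma$ in the $C^1$ sense as $F\to F_1$.

\medskip\noindent\textbf{Hopf's theorem} \cite{Hopf}. A compact connected manifold with boundary whose Euler characteristic $\chi$ is zero carries a nowhere zero vector field that points outward along the boundary.

\section{Residual Sequences and Trapping Regions}\label{sec:3}

\begin{definition}
Let $\tau\in(0,\infty]$. A closed set $K\subset\M$ is \emph{$\tau$-invariant} if $R_X[tF(X)]\in K$ for all $X\in K$ and all real $t$ with $|t|\le\tau$. It is a \emph{$\tau$-trap} if it is also nonempty and contains no zero of $F$. We denote by $\Reach_\tau(X_0)$ the closure of the set of all iterates of all sequences \eqref{iter} that start at $X_0$ and have $|t_k|\le\tau$. The point $X_0$ is \emph{$\tau$-solvable} if $\Reach_\tau(X_0)$ contains a zero of $F$.
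\end{definition}

By continuity, $\Reach_\tau(X_0)$ is the smallest $\tau$-invariant set containing $X_0$. So $X_0$ fails to be $\tau$-solvable exactly when it lies in a $\tau$-trap. In that case one positive number bounds $\|F(X_k)\|$ from below for all choices of $|t_k|\le\tau$, even choices made with complete knowledge of $F$.

\subsection{A residual method with random step sizes}

When there is no trap, a small modification of any residual method succeeds. In Algorithm \ref{alg}, the \emph{host rule} is an arbitrary measurable rule that proposes a real step size from the history. For example, it may be RSANE, restarted after each random step and proposing $t_k=0$ at a breakdown.

\begin{algorithm}[H]
\caption{Residual method with random step sizes}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $X_0\in\M$, $\epsilon>0$, $q\in(0,1]$, a host rule, $k=0$.
\WHILE{$\|F(X_k)\|>\epsilon$}
\STATE With probability $q$, independently of the past, draw $t_k$ from the standard normal law. Otherwise take $t_k$ from the host rule.
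\STATE $X_{k+1}=R_{X_k}[t_kF(X_k)]$, $k\leftarrow k+1$.
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:random}
Suppose that every point of $\M$ is $\infty$-solvable. For each $\epsilon>0$ there are $N\in\mathbb N$ and $\rho>0$, independent of $X_0$ and of the host rule, such that Algorithm \ref{alg} takes more than $jN$ steps with probability at most $(1-\rho)^j$. If the stopping test is removed, then $\liminf_k\|F(X_k)\|=0$ almost surely.
\end{lemma}

\begin{proof}
For each $X$, some finite list of step sizes leads from $X$ into the open set $\{\|F\|<\epsilon\}$. By continuity, all lists in an open box do so from all points near $X$. Cover $\M$ by finitely many such neighborhoods, and let $N\ge1$ bound the lengths of the lists. Each box has positive Gaussian measure. Hence, conditionally on any history, the set $\{\|F\|<\epsilon\}$ is visited within the next $N$ steps with probability at least some fixed $\rho>0$. This gives the tail bound. It also gives infinitely many visits almost surely, for each $\epsilon=1,\frac12,\frac13,\dots$
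\end{proof}

\subsection{Construction of traps}

The next two lemmas show that invariance under short steps is governed by $F$ and $D_F$.

\begin{lemma}\label{lem:inv}
Let $F$ be smooth. Every $\tau$-invariant set $K$ is invariant under the flow of $F$ in both time directions, and under the forward flow of $D_F$.
\end{lemma}

\begin{proof}
Work in a chart, and let $x\in K$. For small $s>0$, the set $K$ contains $R_x[\pm sF(x)]=x\pm sF(x)+O(s^2)$. Nagumo's theorem gives the first claim. Therefore $K$ also contains
\[
\psi_{-t}\big(R_x[tF(x)]\big)=x+\tfrac{t^2}{2}D_F(x)+O(t^3).
\]
Put $t=\sqrt{2s}$ and apply Nagumo's theorem again.
\end{proof}

\begin{lemma}\label{lem:crit}
Let $F_0$ be smooth, and let $h\in C^1(\M)$ satisfy $dh[D_{F_0}]>0$ on $\{h=0\}$. There are $t_0,\gamma_0>0$ with the following property. If $F$ and $g$ are within $C^1$ distance $\gamma_0$ of $F_0$ and $h$, and $\{g\ge0\}$ is invariant under the flow of $F$ in both time directions, then $\{g\ge0\}$ is $t_0$-invariant for $F$.
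\end{lemma}

\begin{proof}
Suppose not. Then there are $F_k\to F_0$ and $g_k\to h$ in $C^1$, nonzero $t_k\to0$, and points $X_k$ such that $g_k(X_k)\ge0>g_k(Q_k)$, where $Q_k=R_{X_k}[t_kF_k(X_k)]$. We may assume that $X_k\to X_*$, and then $h(X_*)=0$. Let $P_k$ be the image of $X_k$ under the time-$t_k$ flow of $F_k$. By invariance, $g_k(P_k)\ge0$.

In a chart at $X_*$, the two curves leading from $X_k$ to $Q_k$ and to $P_k$ are $C^2$ and have the same initial velocity. The acceleration of the second is $F_k'F_k$. So the difference of their accelerations tends to $D_{F_0}(X_*)$, uniformly for times between $0$ and $t_k$. Taylor's formula gives $(Q_k-P_k)/t_k^2\to\frac12D_{F_0}(X_*)$. By the mean value theorem,
\[
\frac{g_k(Q_k)-g_k(P_k)}{t_k^2}\longrightarrow\tfrac12\,dh[D_{F_0}](X_*)>0 .
\]
This contradicts $g_k(Q_k)<0\le g_k(P_k)$.
\end{proof}

A trap cannot have a boundary that the field crosses, because steps of both signs are allowed. To obtain traps for an open set of fields, we let the boundary move with the field.

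\begin{lemma}\label{lem:robust}
Let $F_0$ and $h$ be smooth, let $0$ be a regular value of $h$, and let $\Sigma=\{h=0\}$ be nonempty. Assume that:
\begin{enumerate}
\item[(a)] near $\Sigma$, we have $dh[F_0]=0$ and $F_0$ is a Killing field of some Riemannian metric on $\M$;
\item[(b)] $\frac{d^2}{dt^2}h(R_X[tF_0(X)])\big|_{t=0}>0$ for all $X\in\Sigma$;
\item[(c)] $F_0$ has no zero in $\{h\ge0\}$, and has a zero elsewhere at which its Jacobian is the identity.
\end{enumerate}
Then there is $t_0>0$ such that the following holds for every small $\gamma>0$. There is a nonempty open set $\mathcal U\subset\mathfrak X^1$, within distance $\gamma$ of $F_0$, such that each $F\in\mathcal U$ has a nondegenerate zero and a $t_0$-trap $K_F$ with
\begin{equation}\label{sandwich}
\{h\ge\gamma\}\subset K_F\subset\{h\ge-\gamma\},\qquad \|F\|\ge\gamma\ \text{ on }K_F .
\end{equation}
\end{lemma}

\begin{proof}
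The function $h$ vanishes along the orbits of $F_0$ in $\Sigma$, so the derivative in (b) equals $dh[D_{F_0}]$. Take $t_0,\gamma_0$ from Lemma \ref{lem:crit}. Let $\gamma<\gamma_0$ be so small that $\{h\ge\gamma\}\neq\emptyset$ and $\|F_0\|\ge2\gamma$ on $\{h\ge-\gamma\}$.

Using the metric in (a), put $F_1=F_0+\eta\,h\grad h$ with $\eta>0$. Near $\Sigma$, the flow of $F_0$ preserves $h$ and the metric, so the two summands commute. The flow of the second summand fixes $\Sigma$ pointwise and multiplies normal vectors by $\exp(\eta t\|\grad h\|^2)$. Thus $F_1$ and $\Sigma$ satisfy the hypotheses of the persistence theorem. Fix $\eta$ so small that $F_1$ is within $\gamma/2$ of $F_0$ and still has a nondegenerate zero.

Choose collar coordinates $(y,h)$ around $\Sigma$. For $F$ near $F_1$, the hypersurface $\Sigma_F$ is a graph $\{h=u(y)\}$ with $u$ small in $C^1$. It is the zero set of $g=h-\phi(h)u(y)$, where $\phi$ is a fixed cutoff function equal to $1$ near $0$. The set $K_F=\{g\ge0\}$ is invariant under the flow of $F$, because its boundary is. On a small enough neighborhood $\mathcal U$ of $F_1$, the nondegenerate zero persists, and $F$ and $g$ are within $\gamma$ of $F_0$ and $h$. This gives \eqref{sandwich}, and Lemma \ref{lem:crit} shows that $K_F$ is $t_0$-invariant.
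\end{proof}

\section{Convergence Analysis}\label{sec:4}

\subsection{Bounded step sizes}

Spectral residual methods bound their step sizes by a safeguard. Our first theorem applies to every method with such a bound.

\begin{theorem}\label{thm:all}
Assume that $m\ge3$, or that $m=2$ and $\chi(\M)>0$. Let $R$ be any retraction, let $\tau<\infty$ and let $\delta\in(0,1)$. There is a nonempty open set of fields in $\mathfrak X^1$ each of which has a nondegenerate zero and a $\tau$-trap of volume at least $1-\delta$.
\end{theorem}

\begin{proof}
First choose a nonempty finite disjoint union $S$ of closed submanifolds, each with positive even codimension and trivial normal bundle, such that $\chi(S)=\chi(\M)$. If $m$ is odd, take a circle in a chart. If $m=2$, take $\chi(\M)$ points. If $m\ge4$ is even, take $a\ge1$ points and $b\ge0$ orientable surfaces of genus two in $\R^3\subset\R^m$, placed in a chart, with $a-2b=\chi(\M)$.

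Let $(y,w)$ be tubular coordinates around a component of $S$, with $w$ the normal coordinate. Let $J$ be an orthogonal skew-symmetric matrix acting on $w$. For small $r>0$, let $h$ be a smooth function equal to $|w|^2-r^2$ on the tubes $\{|w|\le2r\}$ and positive outside them. Put $F_0=(0,Jw)$ for $r/2\le|w|\le2r$. Condition (a) of Lemma \ref{lem:robust} holds for a metric that is a product on the tubes. On $\{|w|=r\}$, the normal coordinate of $R_X[tF_0(X)]$ is
\[
w+tJw+\tfrac{t^2}2e+O(t^3),\qquad |e|\le Cr^2,
\]
with $C$ independent of $r$. The derivative in (b) is therefore at least $2r^2-2Cr^3$, which is positive for small $r$.

The manifold $\M_1=\M\setminus\{|w|<2r\}$ is connected, since the codimensions are at least two. Its boundary components are products with spheres of odd dimension, so $\chi(\M_1)=\chi(\M)-\chi(S)=0$. On $\partial\M_1$, the tangent field $F_0$ can be rotated into the outward normal through nowhere zero fields. By Hopf's theorem, $F_0$ thus extends over $\M_1$ without zeros, and we may smooth the extension without changing it near $\Sigma$. Extend $F_0$ inside the tubes so that it has a zero with identity Jacobian. Now (c) holds.

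For small $r$ and $\gamma$, Lemma \ref{lem:robust} gives an open set of fields with $t_0$-traps of volume at least $1-\delta$. Multiplying these fields by $t_0/\tau$ turns the traps into $\tau$-traps.
\end{proof}

\subsection{The structure of traps}

For smooth fields $F$ and $G$, put $G_t(X)=(d\psi_t)^{-1}G(\psi_t(X))$. The flow of $G_t$ is the flow of $G$ conjugated by $\psi_t$. Hence a set that is invariant under $\psi$ and under the forward flow of $G$ is invariant under the forward flow of every $G_t$.

\begin{definition}
The field $G$ \emph{spans along} $F$ if, at each $X\notin Z(F)$, the vectors $F(X)$ and $G_t(X)$, $t\in\R$, span $T_X\M$.
\end{definition}

\begin{lemma}\label{lem:generic}
Let $F\mapsto G^F$ be an operator of one of the following types:
\begin{enumerate}
\item[(I)] in charts, $G^F=\pm F'F+c_x(F,F)$, where $c_x$ is bilinear and smooth in $x$;
\item[(II)] $G^F=\iota_*F$, where $\iota$ is a smooth involution of $\M$ without fixed points.
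\end{enumerate}
For a generic field $F$, the set $Z(F)$ is finite and $G^F$ spans along $F$.
\end{lemma}

\begin{proof}
Fields transverse to the zero section are open and dense, and have finitely many zeros. For $\epsilon>0$, let $\mathcal O_\epsilon$ be the set of smooth fields for which the vectors $G^F_t(X)$ span $T_X\M$ whenever $\|F(X)\|\ge\epsilon$. A field lies outside $\mathcal O_\epsilon$ exactly when some unit covector at such a point annihilates all these vectors. By compactness of the unit cotangent bundle, $\mathcal O_\epsilon$ is open. It remains to prove that it is dense.

Fix $F$, a point $X_0\notin Z(F)$ and a unit covector $\alpha_0$ at $X_0$. Choose a chart in which $X_0=0$ and $F=e_1$, a vector $w$ with $\alpha_0(w)=1$, and small times $0<t_1<\dots<t_{2m}$. For perturbations $F_s=F+\sum_{i=1}^{2m}s_iY_i$, define
\[
\Psi(s,X,\alpha)=\Big(\alpha\big(G^{F_s}_{t_j}(X)\big)\Big)_{j=1}^{2m},
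\]
where the subscript $t_j$ refers to the flow of $F_s$. We claim that the $Y_i$ can be chosen so that $\partial_s\Psi(0,X_0,\alpha_0)$ is invertible.

For type (I), take $Y_i(x)=r\,\phi((x-t_ie_1)/r)\,w$, where $r$ is small and $\phi$ is a bump function with $\phi(0)=0$ and $\partial_1\phi(0)=1$. At $s=0$, the derivatives in $s_i$ of the flow and of its differential at $X_0$ are
\[
\int_0^tY_i(ue_1)\,du=O(r^2)\qquad\text{and}\qquad\int_0^tY_i'(ue_1)\,du=O(r).
\]
Since $Y_i(t_je_1)=0$, the derivative of $G^{F_s}(t_je_1)$ is $\pm Y_i'(t_je_1)e_1=\pm\delta_{ij}w$. Thus $\partial_s\Psi=\pm I+O(r)$.

For type (II), take the times so small that the orbit arc is disjoint from its image under $\iota$. Let $Y_i$ be supported close to $\iota(t_ie_1)$, with $(\iota_*Y_i)(t_ie_1)=w$. The flow near the arc does not change, so $\partial_s\Psi=I$. This proves the claim.

Invertibility persists on a neighborhood of $(X_0,\alpha_0)$. Cover the unit covectors over $\{\|F\|\ge\epsilon/2\}$ by finitely many open sets $O$ whose closures lie in such neighborhoods. Combine all their perturbations into one family $F_s$, $s\in\R^k$. For a small ball $B$ around $0$, each of the finitely many maps $\Psi$ is a submersion on its set $B\times O$. Its zero set is empty or a manifold of dimension $k+(2m-1)-2m=k-1$, so its projection to $B$ is a null set. For small $s$ outside these null sets, $F_s\in\mathcal O_\epsilon$.
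\end{proof}

By \eqref{defect}, the defect field is of type (I). The next theorem therefore applies to generic fields, for any retraction. It shows that every trap is bounded by an invariant hypersurface, like those built above.

\begin{theorem}\label{thm:structure}
Let $F$ be smooth, and suppose that $D_F$ spans along $F$. Let $K$ be $\tau$-invariant for some $\tau\in(0,\infty]$. Near each point of $\partial K\setminus Z(F)$, the set $K$ is the epigraph of a Lipschitz function in a suitable chart.

If $F$ also has a zero, then the boundary of every trap is a nonempty compact Lipschitz hypersurface that contains no zero and is invariant under the flow of $F$. If there is no such hypersurface, every point is $\tau$-solvable for every $\tau>0$.
\end{theorem}

\begin{proof}
Let $X\in\partial K\setminus Z(F)$. Among $F$ and the fields $(D_F)_t$, choose $Y_1,\dots,Y_m$ that form a basis at $X$. By Lemma \ref{lem:inv}, their forward flows preserve $K$. Take a chart with $X=0$ and $\sum_iY_i(0)=e_m$. There are a ball $B$ around $0$ and an open circular cone $\Gamma$ around $e_m$ such that
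\[
v=\sum_ic_i(x,v)Y_i(x)\quad\text{with all }c_i(x,v)>0,\qquad x\in B,\ v\in\Gamma .
\]
Starting at $x\in K\cap B$, follow each $Y_i$ in turn for the time $sc_i(x,v)$. This gives a point $x+sv+O(s^2)$ of $K$. Nagumo's theorem, applied to the constant field $v$, yields
\begin{equation}\label{cone}
(x+\Gamma)\cap B\subset K\qquad\text{for all }x\in K\cap B .
\end{equation}
In particular $\Gamma\cap B\subset K$. Also $(-\Gamma)\cap B$ misses $K$, since otherwise $0$ would be an interior point. So, near $0$, each line parallel to $e_m$ meets $K$ in a set of the form $\{x_m\ge u(x_1,\dots,x_{m-1})\}$. By \eqref{cone}, $u$ is Lipschitz.

If $F$ has a zero, a trap is a nonempty proper closed subset of the connected manifold $\M$. Its boundary is therefore nonempty, and it is invariant by Lemma \ref{lem:inv}.
\end{proof}

The following consequence shows that Theorem \ref{thm:all} does not extend to all surfaces.

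\begin{corollary}
Let $m=2$, let the Gaussian curvature $\kappa$ be nonpositive, and let $R$ be of second order. Let $F$ be a smooth field that has a zero and has no nonconstant orbit that is a reparametrized geodesic. Then every point is $\tau$-solvable for every $\tau>0$. The condition on the orbits is generic.
\end{corollary}

\begin{proof}
Here $D_F=-\nabla_FF$, so the condition on the orbits says exactly that $D_F$ spans along $F$. Suppose that $K$ is a trap. By Theorem \ref{thm:structure}, $\partial K$ is a nonempty finite union of invariant circles without zeros, that is, of periodic orbits. So $K$ is a smooth compact surface with a nowhere zero field tangent to its boundary, and $\chi(K)=0$.

Let $\nu$ be the inward unit normal. Lemma \ref{lem:inv} gives $\langle D_F,\nu\rangle\ge0$. Hence the geodesic curvature $k_g=\langle\nabla_FF,\nu\rangle/\|F\|^2$ is nonpositive, and by hypothesis it is not identically zero. The Gauss--Bonnet formula gives the contradiction $0=\int_K\kappa+\int_{\partial K}k_g<0$.
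\end{proof}

\subsection{Two ways to remove the traps}

The defect field can be followed in one time direction only. Both remedies below supply a second field that can be followed in both directions.

\begin{lemma}\label{lem:chow}
Suppose that $Z(F)$ is finite and $G$ spans along $F$. Let $K\not\subset Z(F)$ be closed and invariant under the flows of $F$ and $G$ in both time directions. Then $K=\M$.
\end{lemma}

\begin{proof}
At $X\in K\setminus Z(F)$, choose a basis among $F$ and the fields $G_t$. Following these $m$ fields in turn for times $s_1,\dots,s_m$ defines a map $\R^m\to K$ that is a local diffeomorphism into $\M$ at $0$. So $K\setminus Z(F)$ is open and closed in $\M\setminus Z(F)$. The latter set is connected, because $m\ge2$, and it is dense.
\end{proof}

\begin{definition}
For $V\in T_X\M$, let $C(V)$ be the closure of $\{R_X[tV]:t\in\R\}$. The retraction is \emph{antipodal} if there is a smooth involution $\iota$ without fixed points such that $\iota(X)\in C(V)$ for a dense set of $(X,V)\in T\M$. It is \emph{transitive} if $C(V)=\M$ for a dense set of $(X,V)$.
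\end{definition}

\begin{theorem}\label{thm:antipodal}
Let $R$ be antipodal or transitive. For a generic field $F$, we have $\Reach_\infty(X_0)=\M$ for every $X_0\notin Z(F)$. If such a field has a zero, then the conclusions of Lemma \ref{lem:random} hold.
\end{theorem}

\begin{proof}
Call a tangent vector \emph{good} if it has the property in the definition. Goodness means that the curve enters each of countably many open sets, fixed or centered at $\iota(X)$. So the good vectors form a countable intersection of open dense sets $O_j\subset T\M$.

For a nonempty open set $B\subset\M$, the fields with $F(B)\cap O_j\ne\emptyset$ form an open set. This set is also dense: a small bump makes $F$ take any prescribed value in $T\M$ close enough to $F(X)$, where $X\in B$. Let $B$ run through a countable base. For generic $F$, each $F^{-1}(O_j)$ is then open and dense, so $F(X)$ is good on a dense set of points $X$. We also impose the conclusions of Lemma \ref{lem:generic} for $D_F$ and, in the antipodal case, for $\iota_*F$.

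Let $K=\Reach_\infty(X_0)$. Since $X_0\in K\setminus Z(F)$, Theorem \ref{thm:structure} shows that $\inter K\ne\emptyset$. Moreover $C(F(X))\subset K$ for all $X\in K$. In the transitive case, one point of $\inter K$ at which $F$ is good gives $K=\M$.

In the antipodal case, $\iota$ maps a dense subset of $\inter K$ into $K$. Since $K$ is closed and $\iota$ is a homeomorphism, it maps $\inter K$ into itself. The closure $K'$ of $\inter K$ is thus invariant under $\iota$, and under $\psi_t$ by Lemma \ref{lem:inv}. It is therefore invariant under $\iota\circ\psi_t\circ\iota$ for all real $t$, which is the flow of $\iota_*F$. Lemma \ref{lem:chow} gives $K'=\M$.
\end{proof}

For instance, the exponential map of a compact manifold of negative sectional curvature is transitive, since its geodesic flow has a dense orbit \cite{Ano}. Antipodal examples are given in Section \ref{sec:5}.

The second remedy works for any retraction and needs only short steps. Fix a vector transport $\mathcal T$ and a length $\ell>0$, and consider the iterations
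\begin{equation}\label{twoterm}
X_{k+1}=R_{X_k}[\xi_k],\qquad \xi_k\in\operatorname{span}\{F(X_k),\hat Y_{k-1}\},\qquad\|\xi_k\|\le\ell,
\end{equation}
where $\hat Y_{-1}=0$ and $\hat Y_k=F(X_{k+1})-\mathcal T_{\xi_k}[F(X_k)]$. In \cite{OL}, the vector $\hat Y_k$ is used only to compute the spectral parameter.

\begin{theorem}\label{thm:secant}
Let $R$ be any retraction and $\mathcal T$ any vector transport associated with it. For a generic field $F$, every $\ell>0$ and every $X_0\notin Z(F)$, the points that can be reached from $X_0$ by \eqref{twoterm} are dense in $\M$.
\end{theorem}

\begin{proof}
After a step $\xi=tF(X)$, the secant vector has the form $\hat Y=tE^F(X)+O(t^2)$ for a smooth field $E^F$. In a chart, $E^F=F'F-c_x(F,F)$, where $c_x(u,v)=\frac{d}{dt}\mathcal T_{tu}[v]\big|_{t=0}$. So $E^F$ is of type (I), and we may assume the conclusions of Lemma \ref{lem:generic} for it.

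Let $K$ be the closure of the reachable set. From a reachable point $X$, take the step $tF(X)$ and then the step $(s/t)\hat Y$. Both are admissible if $|s|$ is below a fixed bound and $t\neq0$ is small. Letting $t\to0$ shows that $R_X[sE^F(X)]\in K$. By continuity this holds for all $X\in K$, and so does $R_X[sF(X)]\in K$, for small $s$ of either sign. By Nagumo's theorem, $K$ is invariant under the flows of $F$ and $E^F$ in both directions. Lemma \ref{lem:chow} completes the proof.
\end{proof}

\section{Matrix Manifolds}\label{sec:5}

\subsection{The sphere, the Stiefel manifold and the oblique manifold}

Let $St(n,p)=\{X\in\R^{n\times p}:X^\top X=I_p\}$, with the Euclidean metric. The sphere $S^{n-1}$ is $St(n,1)$. The oblique manifold $\mathcal{OB}(n,p)$ is a product of $p$ spheres, on which retractions act column by column.

The \emph{QR} and \emph{polar} retractions return an orthonormal basis of the column space of $X+V$. For $p=1$, both reduce to the \emph{normalization} $(x+v)/\|x+v\|$.

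To describe two other retractions, complete $X$ to an orthogonal matrix $Q=[X\ X_\perp]$. A tangent vector is $V=XA+X_\perp B$ with $A^\top=-A$. For $j=1,2$, put
\[
W_j=Q\begin{pmatrix}jA&-B^\top\\ B&0\end{pmatrix}Q^\top .
\]
The \emph{Cayley} retraction \cite{WY} and the \emph{exponential map} are given by
\begin{equation}\label{cayexp}
R_X[tV]=\big(I-\tfrac t2W_1\big)^{-1}\big(I+\tfrac t2W_1\big)X
\qquad\text{and}\qquad
R_X[tV]=e^{tW_2}Xe^{-tA}.
\end{equation}
Indeed, $W_2=VX^\top-XV^\top$, and differentiation shows that the second curve has initial velocity $V$ and solves the geodesic equation $\ddot Y+Y\dot Y^\top\dot Y=0$ of \cite{EAS}.

\begin{theorem}\label{thm:main}
Let $n\ge3$, and let $\M$ be $S^{n-1}$, or $\mathcal{OB}(n,p)$, or $St(n,p)$ with $n\ge2p$.
\begin{enumerate}
\item[(i)] Let $R$ be the normalization, QR or polar retraction, and let $\delta\in(0,1)$. There are a nonempty open set $\mathcal U\subset\mathfrak X^1$, a set $S\subset\M$ of volume at least $1-\delta$, and $\gamma>0$ with the following property. Every $F\in\mathcal U$ has a nondegenerate zero, and every sequence \eqref{iter} with $X_0\in S$ and arbitrary real step sizes satisfies $\|F(X_k)\|\ge\gamma$ for all $k$.
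\item[(ii)] Let $R$ be the Cayley retraction or the exponential map. For a generic field $F$, we have $\Reach_\infty(X_0)=\M$ for every $X_0\notin Z(F)$. If such a field has a zero, then Algorithm \ref{alg} stops almost surely for every starting point, tolerance and host rule. Without the stopping test, $\liminf_k\|F(X_k)\|=0$ almost surely.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) We begin with $St(n,p)$, including $p=1$. The hypotheses give $n\ge p+2$. Let $n'$ be the even number among $n-1$ and $n-2$, so that $p\le n'<n$. For $Y\in\R^{n\times p}$ of full rank, let $Y_1$ consist of its first $n'$ rows, and put
\[
d(Y)=\frac{\det(Y_1^\top Y_1)}{\det(Y^\top Y)}\in[0,1].
\]
This number depends only on the column space of $Y$. On the connected manifold $St(n,p)$, the function $d$ is analytic and takes the values $0$ and $1$. So its zero set has volume zero. By Sard's theorem we can choose a regular value $c\in(0,\frac12)$ such that $S=\{d\ge2c\}$ has volume at least $1-\delta$. Put $h=d-c$.

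Let $\Omega=\operatorname{diag}(J,0)$, where $J$ is an orthogonal skew-symmetric matrix of order $n'$. Let $F_0(X)=\Omega X$, modified in a small ball inside $\{d<c/2\}$ so as to have a zero with identity Jacobian. The flow of $\Omega X$ is isometric and preserves $d$, and $\Omega X\ne0$ when $d(X)>0$. Thus (a) and (c) of Lemma \ref{lem:robust} hold.

Let $h(X)\ge0$, and let $s_1,\dots,s_p\in(0,1]$ be the eigenvalues of $X_1^\top X_1$. The matrix $Y=\cos\theta\,X+\sin\theta\,\Omega X$ satisfies
\[
Y_1^\top Y_1=X_1^\top X_1,\qquad Y^\top Y=\cos^2\theta\,I+\sin^2\theta\,X_1^\top X_1 .
\]
It therefore has full rank, and
\begin{equation}\label{key}
d\big(\cos\theta\,X+\sin\theta\,F_0(X)\big)=\prod_{i=1}^p\frac{s_i}{\cos^2\theta+s_i\sin^2\theta}.
\end{equation}
For $t=\tan\theta$, the left side equals $d(R_X[tF_0(X)])$. If $h(X)=0$, its second derivative at $t=0$ is $2c\sum_i(1-s_i)$, which is positive because $\prod_is_i=c<1$. So (b) holds. Let $t_0$ be given by Lemma \ref{lem:robust}.

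It remains to control the long steps. Let $h(X)\ge0$ and $\arctan t_0\le|\theta|\le\pi/2$. If some $s_i<1$, the product \eqref{key} exceeds $d(X)\ge c$. Otherwise it equals $1$. So it exceeds $c$ on this compact set of pairs $(X,\theta)$, which includes the infinite steps $\theta=\pm\pi/2$. By continuity, for small $\gamma\in(0,c/2)$,
\[
h(R_X[tF(X)])\ge\gamma\qquad\text{whenever }h(X)\ge-\gamma,\quad |t|\ge t_0,\quad \|F-F_0\|_{C^0}\le\gamma .
\]
Take $\mathcal U$ and $K_F$ from Lemma \ref{lem:robust} for such a $\gamma$. Steps with $|t|\le t_0$ preserve $K_F$ by that lemma. Steps with $|t|\ge t_0$ preserve it by the last inequality and \eqref{sandwich}. So $K_F$ is an $\infty$-trap that contains $S$, and $\|F\|\ge\gamma$ on it.

On $\mathcal{OB}(n,p)$, use the field $\Omega X$ and apply $d$ to the first column only. That column is retracted as on the sphere, so the same proof applies.

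\medskip
(ii) By Theorem \ref{thm:antipodal}, it suffices to show that $R$ is antipodal with $\iota(X)=-X$. Consider $St(n,p)$ first. Since $n-p\ge p$, the matrices $B$ of rank $p$ are open and dense. For such $B$, every vector in the kernel of $W_j$ is orthogonal to the columns of $X$. As $W_j$ is skew-symmetric, these columns lie in its range, on which $W_j$ is invertible. Hence the Cayley curve in \eqref{cayexp} tends to $-X$ as $t\to\infty$.

For the exponential map, fix $A$. The matrix $W_2$ has rank at most $2p$, so its characteristic polynomial is $\mu^{n-2p}\prod_{i=1}^p(\mu^2+\omega_i^2)$ with $\omega_i\ge0$. Let $\Phi(A,B)\in\R^p$ list the elementary symmetric functions of the $\omega_i^2$. Its components are homogeneous polynomials in $(A,B)$.

When $A=0$, the $\omega_i$ are the singular values of $B$. So $\partial_B\Phi$ has rank $p$ at $(0,B_0)$ if $B_0$ has distinct positive singular values. By continuity it has rank $p$ at $(A/s,B_0)$ for large $s$, and by homogeneity at $(A,sB_0)$. Its minors are polynomials, so for our fixed $A$ it has rank $p$ on an open dense set of matrices $B$.

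On that set $\Phi(A,\cdot)$ is an open map. An arbitrarily small change of $B$ therefore makes $\omega_1,\dots,\omega_p$ rationally independent modulo the rational span of the imaginary parts of the eigenvalues of $A$. By Kronecker's theorem, there are then times $t_k$ such that $e^{it_k\omega_j}\to-1$ for every $j$ and $e^{t_kA}\to I$. Consequently $e^{t_kW_2}Xe^{-t_kA}\to-X$.

On $\mathcal{OB}(n,p)$, the Cayley curve tends to $-X$ if no column of $V$ vanishes. The geodesic accumulates at $-X$ if the norms of the columns of $V$ are rationally independent. Both conditions hold on dense sets.
\end{proof}

\begin{remark}
Smooth fields are dense in $\mathfrak X^1$, so $\mathcal U$ contains fields to which (ii) applies. For one and the same equation, every residual method based on the polar retraction then fails from all of $S$, while Algorithm \ref{alg} with the Cayley retraction succeeds from every point. For $F\in\mathcal U$, $X_0\in S$ and a tolerance below $\gamma$, the convergence theorem of \cite{OL} leaves RSANE with the retractions in (i) only one outcome, a breakdown.
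\end{remark}

\begin{remark}\label{rem:proj}
The exponential map does not succeed on every manifold. The function $d$, the field $\Omega x$ and the normalization retraction pass from the sphere to real projective space, where the proof of (i) can be repeated. A closed $\infty$-invariant set for this retraction contains the whole projective line tangent to $F$ at each of its points. So the resulting traps are also traps for geodesic steps of any length.
\end{remark}

\subsection{Eigenvalue computation on the sphere}

The fields in Theorem \ref{thm:main}(i) were built for the purpose. We now show that traps are typical in a natural family. For a real matrix $A$, the zeros of
\begin{equation}\label{eig}
F(x)=Ax-(x^\top Ax)\,x,\qquad x\in S^{n-1},
\end{equation}
are its real unit eigenvectors. The symmetric case is the first test problem of \cite{OL}.

\begin{lemma}\label{lem:poly}
Let $\lambda\in\R$ and $\beta>0$. Let $z_1,z_2\in\mathbb C$ satisfy $|\operatorname{Im}z_j|\ge\beta$ and
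\[
\lambda-\beta/2\le\operatorname{Re}z_1\le\lambda\le\operatorname{Re}z_2\le\lambda+\beta/2 .
\]
If $P$ is a product of real polynomials of degree at most one, then $|P(\lambda)|\le\max_j|P(z_j)|$.
\end{lemma}

\begin{proof}
Fix $t\in\R$, and put $\rho=\sqrt{1+t^2\beta^2}$ and $g(a)=\log|1+ta+it\beta|$. For $|a|\le\beta/2$ we have $|1+ta+it\beta|\ge\rho/2$, so $|g''(a)|\le4t^2/\rho^2$. Also $g(0)=\log\rho\ge t^2\beta^2/(2\rho^2)$. Taylor's formula gives $g(a)\ge ag'(0)$ for $|a|\le\beta/2$.

Put $a_j=\operatorname{Re}z_j-\lambda$, and choose $\theta\in[0,1]$ with $\theta a_1+(1-\theta)a_2=0$. Since $\log|1+t(z_j-\lambda)|\ge g(a_j)$, we obtain
\[
|1+t(z_1-\lambda)|^\theta\,|1+t(z_2-\lambda)|^{1-\theta}\ge1\qquad\text{for all }t\in\R .
\]
If $P(\lambda)\ne0$, then $P(z)/P(\lambda)$ is a product of factors $1+t(z-\lambda)$ with real $t$. Hence $|P(\lambda)|\le|P(z_1)|^\theta|P(z_2)|^{1-\theta}$.
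\end{proof}

Let $A$ have independent real $N(0,1/n)$ entries. The expected number of its real eigenvalues is asymptotic to $\sqrt{2n/\pi}$ \cite{EKS}. We use two known facts, each of which holds with probability tending to one as $n\to\infty$.
\begin{enumerate}
\item[(G1)] Every disc of radius $n^{-2/5}$ inside the unit disc contains an eigenvalue. This is a weak form of the local circular law \cite{Yin,AEK}.
\item[(G2)] An eigenvalue $z_+$ of largest real part satisfies $|\operatorname{Re}z_+-1|\le n^{-1/3}$ and $|\operatorname{Im}z_+|\ge n^{-3/10}$. Indeed, by the limit laws in \cite{CESX}, $\operatorname{Re}z_+-1$ has order $\sqrt{(\log n)/n}$ and $|\operatorname{Im}z_+|$ has order $(n\log n)^{-1/4}$ in probability. The largest real eigenvalue is only $1+O(n^{-1/2})$ in probability \cite{RS}.
\end{enumerate}

\begin{theorem}\label{thm:eig}
Let $R$ be a retraction on $S^{n-1}$ with $R_x[v]\in\operatorname{span}\{x,v\}$, such as normalization, the Cayley retraction or the exponential map. With probability tending to one as $n\to\infty$, the Gaussian matrix $A$ is such that almost every $x_0\in S^{n-1}$ lies in an $\infty$-trap of the field \eqref{eig}.
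\end{theorem}

\begin{proof}
We may assume that the eigenvalues are simple, that (G1) holds, and that (G2) holds for both $A$ and $-A$. Put $\beta=n^{-3/10}$, and let $\Lambda$ be the set of eigenvalues with $|\operatorname{Im}z|\ge\beta$. By (G2), $\Lambda$ contains a leftmost and a rightmost eigenvalue.

For large $n$ and $|u|\le1-n^{-1/3}$, the disc with center $u+2i\beta$ and radius $n^{-2/5}$ lies in the unit disc and above the line $\operatorname{Im}z=\beta$. By (G1) it meets $\Lambda$. So consecutive real parts of elements of $\Lambda$ differ by at most $3n^{-1/3}$, which is at most $\beta/2$ for large $n$. Every real eigenvalue $\lambda$ therefore has companions $z_1,z_2\in\Lambda$ as in Lemma \ref{lem:poly}.

For each eigenvalue $z$, let $\ell_z$ be a nonzero row vector with $\ell_zA=z\ell_z$. Almost every $x_0$ satisfies $\ell_zx_0\ne0$ for all $z$. Since $x_{k+1}\in\operatorname{span}\{x_k,Ax_k\}$, every iterate has the form $P(A)x_0$ with $P$ as in Lemma \ref{lem:poly}. Suppose that $P_k(A)x_0\to v$ for such polynomials $P_k$, where $v$ is a real unit eigenvector with eigenvalue $\lambda$. Applying $\ell_{z_j}$ gives $P_k(z_j)\to0$ for $j=1,2$. By Lemma \ref{lem:poly}, $P_k(\lambda)\to0$. Applying $\ell_\lambda$ now gives $\ell_\lambda v=0$, which is impossible for a simple eigenvalue. So $\Reach_\infty(x_0)$ contains no zero.
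\end{proof}

There is no conflict with Theorem \ref{thm:main}(ii). The field \eqref{eig} is odd, so $\iota_*F=F$ and the antipodal map supplies no new direction.

\section{Concluding Remarks}\label{sec:6}

With the normalization, QR and polar retractions, in the dimensions covered by Theorem \ref{thm:main}, no step-size rule can remove the breakdown alternative from the convergence theory of residual methods, even for generic fields. For generic fields with a zero, the obstruction is an invariant hypersurface that the defect field lets the iterates cross in one direction only. It disappears if one uses the Cayley retraction or the exponential map with unbounded steps on those manifolds, or admits a secant direction on any compact connected manifold.

Three questions remain open. First, the constants in Lemma \ref{lem:random} come from compactness, so we do not claim that Algorithm \ref{alg} is efficient. It would be useful to identify classes of nongradient fields on which \eqref{twoterm} has good complexity. Second, many fields in applications have symmetries, and genericity within a symmetry class needs its own analysis. Third, we do not know on exactly which manifolds geodesic steps solve generic equations. Remark \ref{rem:proj} shows that real projective space is an exception.

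\end{document}
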